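# On Feedback Structures with Topologically Trivial Sets of Stabilizing Gains for Every Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which constraints on a static gain $K$ leave the set of gains that stabilize $A-K$ topologically trivial for every real matrix $A$. We first list all zero patterns for which this set is always contractible or empty, in both continuous and discrete time. For example, if every agent may use its own state, every pattern qualifies in continuous time, whereas in discrete time a pattern qualifies exactly when its missing links contain no directed cycle. We then allow $K$ to range over an arbitrary linear subspace. The Schur stabilizing set has the homology of a point for every $A$ if and only if the annihilator of the subspace contains no nonzero matrix diagonalizable over $\mathbb C$. The Hurwitz stabilizing set is nonempty and contractible for every $A$ if and only if the annihilator contains no such matrix with nonnegative real spectrum.

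## 1. Introduction

Local methods for control synthesis move inside the set of stabilizing gains, so the shape of this set limits what they can do. The communication structure of a controller is often chosen before the plant is known. It is therefore useful to know which structures are harmless whatever the plant turns out to be.

Bu, Mesbahi and Mesbahi [5] showed that the unstructured stabilizing state-feedback gains of a controllable pair form a contractible set, in both time domains. Restricting the gain to a subspace $\mathcal U$ can create exponentially many components, as shown by Feng and Lavaei [6] in continuous time and in [5] in discrete time. For the input matrix $B=I$, two sufficient conditions for connectedness appear side by side in [5]. The continuous-time condition, taken from [6], is $I\in\mathcal U$. The discrete-time condition is $A\in\mathcal U$. The first concerns only the structure, while the second involves the plant. This suggests our question: *what is the discrete-time counterpart of $I\in\mathcal U$, and exactly which structures give a topologically trivial set for all plants?*

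The closest positive result that we know is due to Lee [8], who proved that upper triangular Schur stabilizing gains form a contractible set when $B=I$. Lee also showed that an open semialgebraic feasible set can be reached from a strict linear matrix inequality (LMI), by the semialgebraic operations specified there, exactly when it is contractible or empty. Bi and Lavaei [3] gave a sufficient criterion for connectedness with identity input and output matrices. Work on eigenvalue completion [1, 7] and on sparse stable matrices [2] concerns the existence of a gain rather than the topology of the set of gains.

This paper gives necessary and sufficient conditions.

- **Zero patterns.** Theorems 3.5 and 4.8 list all patterns of $K$ for which the gains stabilizing $A-K$ form a contractible or empty set for every $A$. Every other pattern has a plant whose stabilizing set is nonempty and has nontrivial reduced homology. The classification covers the networked model $B=(I_m\ \ 0)^\top$ of [5], as well as unstructured output feedback (Corollary 4.10).
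- **Subspaces.** Theorems 3.1 and 4.3 determine the subspaces for which the stabilizing set is always nonempty and has the homology of a point. In continuous time the set is then contractible. In discrete time we prove contractibility for zero patterns, but only the homological statement for general subspaces.

The two time domains behave very differently. Among undirected graphs with self-loops and $B=I$, all graphs qualify in continuous time, and only the complete graph qualifies in discrete time. The smallest dimension of a qualifying subspace is $1$ in continuous time and $n(n+1)/2$ in discrete time.

The remaining sections are arranged as follows: §2 collects notation and topological tools; §3 treats Hurwitz stabilizing gains; §4 treats Schur stabilizing gains; §5 concludes.

## 2. Notation and Preliminaries

We write $\mathbb M_n$ for the real $n\times n$ matrices and $[n]=\{1,\dots,n\}$. The spectral norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. *Diagonalizable* always means diagonalizable over $\mathbb C$. The open sets of Hurwitz and Schur stable matrices are $\mathcal O_{\mathcal H}$ and $\mathcal O_{\mathcal S}$. For a subspace $\mathcal U\subseteq\mathbb M_n$, put
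$$
\mathcal K_{\mathcal H}(A,\mathcal U)=\{K\in\mathcal U: A-K\in\mathcal O_{\mathcal H}\},\qquad
\mathcal K_{\mathcal S}(A,\mathcal U)=\{K\in\mathcal U: A-K\in\mathcal O_{\mathcal S}\}.
$$
We drop the subscript in statements that hold for both. A closed loop $A-BFC$, with $F$ in a subspace $\mathcal F$, is covered by taking $\mathcal U=B\mathcal FC$. Its set of stabilizing gains is the product of $\mathcal K(A,\mathcal U)$ with a vector space. The *annihilator* of $\mathcal U$ is
$$
\mathcal U^\circ=\{Z\in\mathbb M_n:\operatorname{tr}(ZK)=0\text{ for all }K\in\mathcal U\}.
$$

A space is *acyclic* if it has the integral homology of a point, and *$\mathbb F_2$-acyclic* if it has the mod 2 homology of a point. Such spaces are nonempty and path-connected. Contractible spaces are acyclic, acyclic spaces are $\mathbb F_2$-acyclic, and $\mathbb F_2$-acyclic semialgebraic sets have Euler characteristic $\chi=1$. Homotopy equivalence is denoted by $\simeq$.

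**Lemma 2.1.** *Let $X,Y$ be manifolds and let $W\subseteq X\times Y$ be open. If every fiber of the projection $W\to X$ is contractible or empty, then the projection is a homotopy equivalence onto its image.*

*Proof.* The projection is a Serre microfibration, since $W$ is open. A Serre microfibration with weakly contractible fibers is a Serre fibration [12, Lemma 2.2]. Now apply the homotopy exact sequence and Whitehead's theorem. ∎

**Lemma 2.2.** *Let $U$ be open in a manifold $W$, and let $\Phi_t:W\to W$, $t\ge1$, be a continuous family with $\Phi_1=\mathrm{id}$. Suppose that each path $t\mapsto\Phi_t(w)$ enters $U$, and never leaves $U$ once it is there. Then $U\simeq W$.*

*Proof.* The open sets $\Phi_t^{-1}(U)$ increase with $t$ and cover $W$. By compactness, $\Phi$ deforms any map $(D^k,\partial D^k)\to(W,U)$, through maps of pairs, to a map into $U$. Whitehead's theorem applies. ∎

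**Theorem 2.3** (Smith; see [4, Chapter III]). *If a finite $2$-group acts smoothly on an $\mathbb F_2$-acyclic manifold, then the fixed point set is $\mathbb F_2$-acyclic, and in particular nonempty.*

We say that $P\succ0$ *certifies* $M$ if $M^\top P+PM\prec0$ in continuous time, or $M^\top PM\prec P$ in discrete time. Let $\mathcal T$ be the group of upper triangular matrices with positive diagonal. The Cholesky factorization $P=T^\top T$ identifies $\mathcal T$ with the positive definite cone. The discrete-time inequality then reads $\|TMT^{-1}\|<1$. The following lifting is standard; compare [5, 6, 8].

**Observation 2.4.** *Let $\mathcal C\subseteq\mathbb M_n$ be an affine subspace or an open half-space. Then $\mathcal O\cap\mathcal C$ is homotopy equivalent to the set of $P\succ0$ that certify some element of $\mathcal C$.*

*Proof.* The pairs $(M,P)$ with $M\in\mathcal C$ certified by $P$ form an open set. Both projections have convex fibers. Apply Lemma 2.1 and Lyapunov's theorem. ∎

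We also use the semialgebraic Euler characteristic $\chi_c$ [11, Chapter 4]. It is additive, and for a semialgebraic map $f:X\to Y$ it satisfies
$$
\chi_c(X)=\sum_{e\in\mathbb Z}e\,\chi_c\big(\{y\in Y:\chi_c(f^{-1}(y))=e\}\big).\tag{2.1}
$$
On a semialgebraic $d$-manifold, $\chi_c=(-1)^d\chi$ by Poincaré duality.

**Observation 2.5.** *Let $0\ne Z\in\mathcal U^\circ$ and $c\in\mathbb R$. Let $\Gamma\subset GL_n(\mathbb R)$ be a finite $2$-group commuting with $Z$. Suppose that no element of $X=\{M\in\mathcal O:\operatorname{tr}(ZM)=c\}$ commutes with all of $\Gamma$. Then $\chi(\mathcal K(A,\mathcal U))$ is even for some $A$.*

*Proof.* The group acts on $X$ by conjugation, and all orbits have even size. Applying (2.1) to the map that sends a point to the lexicographically least point of its orbit shows that $\chi_c(X)$ is even.

Now project $X$ to the affine space $\{M:\operatorname{tr}(ZM)=c\}/\mathcal U$, which has $\chi_c=\pm1$. The fiber over the class of $A$ is a copy of $\mathcal K(A,\mathcal U)$. If all fibers had odd Euler characteristic, (2.1) would make $\chi_c(X)$ odd. ∎

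### 2.1. On zero patterns

A *pattern* is a set $E\subseteq[n]\times[n]$, where $(i,j)\in E$ means that agent $i$ may use the state of agent $j$. Let $\mathcal U_E$ be the space of matrices supported on $E$, and write $\mathcal K(A,E)=\mathcal K(A,\mathcal U_E)$. Put
$$
L=\{i:(i,i)\in E\},\qquad L^c=[n]\setminus L .
$$
The *missing links in $L$* are the arcs of the directed graph $(L\times L)\setminus E$. Three types of pattern will occur.

- **Type I:** $L\times L^c\subseteq E\subseteq L\times[n]$. The agents in $L$ are the actuated ones, and each of them sees itself and every unactuated agent. The cases $E=\emptyset$ and $L=[n]$ are included.
- **Type II:** $E=\{i\}\times([n]\setminus\{i\})$ for some $i$. A single actuated agent sees every state except its own.
- **Type III:** $E$ is one diagonal position and $n=2$, or one off-diagonal position and $n=3$.

Call $E$ *Hurwitz tame* if $\mathcal K_{\mathcal H}(A,E)$ is $\mathbb F_2$-acyclic or empty for every $A\in\mathbb M_n$. Define *Schur tame* in the same way. Both properties are invariant under relabeling the agents and under transposition.

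**Observation 2.6.** *If $E$ is tame in either sense, then so is its restriction $E\cap(V\times V)$ to any nonempty $V\subseteq[n]$.*

*Proof.* Let $A_V$ be a plant on $V$ whose stabilizing set $\mathcal K_V$ is nonempty, and put $A=A_V\oplus(-\tfrac12I)$. Then $\mathcal K(A,E)$ is nonempty, hence $\mathbb F_2$-acyclic. The diagonal sign matrices equal to $1$ on $V$ act on it by conjugation. The fixed set is the product of $\mathcal K_V$ with one open interval for each element of $L\setminus V$. Theorem 2.3 finishes the proof. ∎

**Observation 2.7.** *A Schur tame pattern is Hurwitz tame.*

*Proof.* As $h\downarrow0$, the disks $|1+hz|<1$ increase to the open left half-plane. Thus $\mathcal K_{\mathcal H}(A,E)$ is the increasing union of the open sets $h^{-1}\mathcal K_{\mathcal S}(I+hA,E)$. Its homology is the direct limit of theirs. ∎

## 3. Properties of Structured Hurwitz Stabilizing Gains

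This section establishes the following.

(a) $\mathcal K_{\mathcal H}(A,\mathcal U)$ is contractible for every $A$ exactly when $\mathcal U^\circ$ has no nonzero diagonalizable element with nonnegative spectrum.

(b) $\mathcal K_{\mathcal H}(A,E)$ is contractible or empty for every $A$ exactly when $E$ or $E^\top$ has one of the three types above.

**Theorem 3.1.** *For a subspace $\mathcal U\subseteq\mathbb M_n$, the following are equivalent.*

*(a) $\mathcal K_{\mathcal H}(A,\mathcal U)$ is nonempty and contractible for every $A$.*

*(b) $\chi(\mathcal K_{\mathcal H}(A,\mathcal U))$ is odd for every $A$.*

*(c) $\mathcal U^\circ$ contains no nonzero diagonalizable matrix with spectrum in $[0,\infty)$.*

*Proof.* Clearly (a) implies (b).

Suppose that $Z$ violates (c). After a similarity, $Z$ is diagonal. Let $\Gamma$ be the group of diagonal sign matrices. A Hurwitz matrix $M$ commuting with $\Gamma$ is diagonal with negative diagonal entries, so $\operatorname{tr}(ZM)<0$. Observation 2.5 with $c=0$ shows that (b) fails.

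Assume (c) and fix $P\succ0$. Suppose that the subspace $\{K^\top P+PK:K\in\mathcal U\}$ misses the positive definite cone. By separation, it is orthogonal to some nonzero $Y\succeq0$. Then $YP\in\mathcal U^\circ$, and $YP$ is similar to $P^{1/2}YP^{1/2}$, which contradicts (c). Hence $K^\top P+PK\succ0$ for some $K\in\mathcal U$, and $P$ certifies $A-tK$ for large $t$. Every $P\succ0$ is therefore a certificate, and Observation 2.4 gives (a). ∎

If $I\in\mathcal U$, then all elements of $\mathcal U^\circ$ have trace zero, so (c) holds. The converse fails, as $\mathcal U=\{K:K_{11}=2K_{22}\}$ shows.

### 3.1. Contractibility for zero patterns

We first show that the three types qualify.

**Lemma 3.2.** *Let $E$ be of Type I with $L=[m]$, $m\ge1$, and let $B=(I_m\ \ 0)^\top$. Then $\mathcal K_{\mathcal H}(A,E)$ is contractible if $(A,B)$ is stabilizable, and empty otherwise.*

*Proof.* We claim that $P\succ0$ certifies some element of $A+\mathcal U_E$ if and only if
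$$
x^\top PAx<0\quad\text{for all }0\neq x\in\ker B^\top P.\tag{3.1}
$$
Necessity holds because every $K\in\mathcal U_E$ has the form $BF$. For sufficiency, take
$$
K=tB(B^\top PB)^{-1}B^\top P=\begin{pmatrix}tI_m&tP_{11}^{-1}P_{12}\\0&0\end{pmatrix}\in\mathcal U_E .
$$
Then
$$
(A-K)^\top P+P(A-K)=A^\top P+PA-2t\,PB(B^\top PB)^{-1}B^\top P .
$$
By (3.1) and Finsler's lemma, this is negative definite for large $t$.

With $y=Px$, condition (3.1) says that $y^\top AP^{-1}y<0$ for $0\ne y\in\ker B^\top$. This is convex in $P^{-1}$, so the set of certificates is contractible or empty. It is the same set as for the pattern $[m]\times[n]$, so it is nonempty exactly when $(A,B)$ is stabilizable. Apply Observation 2.4. ∎

The next lemma covers both time domains.

**Lemma 3.3.** *If $E$ is of Type II or III, then $\mathcal K_{\mathcal H}(A,E)$ and $\mathcal K_{\mathcal S}(A,E)$ are contractible or empty for every $A$.*

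*Proof.* For Type II, write $K=e_1k^\top$ with the constraint $k_1=0$. The Kalman decomposition of $(A,e_1)$ gives
$$
\det(zI-A+e_1k^\top)=q(z)\,p_k(z)\qquad(k\in\mathbb R^n).
$$
Here $q$ is fixed, and $k\mapsto p_k$ is an affine surjection onto the monic real polynomials of some degree $r\ge1$. Let $\sigma(p)$ be the sum of the roots of $p$. Taking traces shows that $k_1=0$ is equivalent to $\sigma(p_k)=\tau$, where $\tau=\sigma(p_0)$. Hence $\mathcal K(A,E)$ is empty or homeomorphic to $\mathbb R^{n-r}\times\Pi_\tau$, where $\Pi$ is the set of stable monic real polynomials of degree $r$ and $\Pi_\tau=\Pi\cap\sigma^{-1}(\tau)$.

The set $\Pi$ is contractible, since all roots can be moved linearly to $-1/2$. Define a flow on $\Pi$ by applying to each root the map
$$
g_s(z)=e^{-s}z\quad\text{(Hurwitz)},\qquad g_s(z)=\frac{z+\tanh s}{1+z\tanh s}\quad\text{(Schur)}.
$$
The velocity of a root $z$ is $-z$ in the first case and $1-z^2$ in the second. In both cases it has positive real part. Along every orbit, $\sigma$ therefore has positive derivative, and its range is $(-\infty,0)$ or $(-r,r)$, respectively. If $\Pi_\tau\ne\emptyset$, then every orbit crosses it exactly once, transversally. So $\Pi_\tau$ is a retract of $\Pi$, and is contractible.

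For Type III, the characteristic polynomial is affine in the single gain. For $n=2$, the stable monic quadratics form a convex set. For $n=3$, the coefficient $c_2$ of $z^3+c_2z^2+c_1z+c_0$ is fixed. The stability conditions are
$$
c_2>0,\quad 0<c_0<c_1c_2\qquad\text{(Hurwitz)},
$$
$$
|c_0+c_2|<1+c_1,\quad |c_1-c_0c_2|<1-c_0^2\qquad\text{(Schur)}.
$$
Both are convex in $(c_0,c_1)$. In each case $\mathcal K(A,E)$ is an interval or empty. ∎

Four small obstructions exclude all other patterns. The first extends the sign phenomenon behind the examples in [5, 6].

**Proposition 3.4.** *A pattern $E$ is not Hurwitz tame in any of the following cases.*

*(a) For some $i\notin L$, both row $i$ and column $i$ of $E$ are nonempty.*

*(b) $n=3$ and $\{(2,2)\}\subseteq E\subseteq\{1,2\}\times\{2,3\}$.*

*(c) $n=4$ and $\{(1,3)\}\subseteq E\subseteq\{1,2\}\times\{3,4\}$.*

*(d) $n=3$ and $\{(1,1),(2,2)\}\subseteq E\subseteq(\{1,2\}\times[3])\setminus\{(2,3)\}$.*

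*Proof.* (a) Let $(i,j),(k,i)\in E$. By Observation 2.6, we may restrict to $\{i,j,k\}$, and we relabel $(i,j,k)$ as $(1,2,2)$ or $(1,2,3)$. Take, respectively,
$$
A=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad A=\begin{pmatrix}0&0&0\\0&-1&1\\0&0&-1\end{pmatrix}.
$$
Setting the $(i,j)$ entry to $1$ and the $(k,i)$ entry to $-1$ gives the Hurwitz polynomials $z^2+z+1$ and $z^3+2z^2+z+1$. Thus $\mathcal K_{\mathcal H}(A,E)\ne\emptyset$. Conjugation by $\operatorname{diag}(-1,1,\dots,1)$ acts on this set. At a fixed point, $A-K$ would have a zero first row, which is impossible. By Theorem 2.3, the set is not $\mathbb F_2$-acyclic.

The remaining cases have the form $E_-\subseteq E\subseteq E_+$. It suffices to find Hurwitz matrices $M,M'$ with $M-M'\in\mathcal U_{E_-}$ that lie in different components of $\mathcal O_{\mathcal H}\cap(M+\mathcal U_{E_+})$. Then $\mathcal K_{\mathcal H}(M,E)$ is disconnected.

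(b), (c) Consider the following translates of $\mathcal U_{E_+}$:
$$
\begin{pmatrix}0&x&w\\0&y&u\\1&0&0\end{pmatrix},\qquad
\begin{pmatrix}-1&0&y&x\\0&0&u&w\\1&0&0&0\\0&1&0&0\end{pmatrix}.
$$
Their characteristic polynomials are
$$
(z-y)(z^2-w)-xu,\qquad (z^2+z-y)(z^2-w)-xu.
$$
Neither is Hurwitz when $x=0$. Put $x=u=t$ and $y=w=t-3$. For $t=1$ and $t=-1$, we obtain
$$
z^3+2z^2+2z+3,\qquad z^3+4z^2+4z+15
$$
in the first family, and
$$
z^4+z^3+4z^2+2z+3,\qquad z^4+z^3+8z^2+4z+15
$$
in the second. All four satisfy the Routh–Hurwitz criterion. In each family, the two matrices are separated by the hyperplane $x=0$.

Their difference is $2(e_1+e_2)(e_2+e_3)^\top$ in (b) and $2(e_1+e_2)(e_3+e_4)^\top$ in (c). Apply $M\mapsto SMS^{-1}$ with, respectively,
$$
S=\begin{pmatrix}1&-1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad
S=\begin{pmatrix}1&0\\-1&1\end{pmatrix}\oplus\begin{pmatrix}1&1\\0&1\end{pmatrix}.
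$$
This preserves $\mathcal U_{E_+}$ and turns the differences into $2e_2e_2^\top$ and $2e_1e_3^\top$, as required.

(d) Consider the translate
$$
M=\begin{pmatrix}x&v&w\\u&y&-1\\1&-12&0\end{pmatrix}.
$$
If $u>0$ and $u(y+12u)=1$, then $(0,1,-u)M=u^{-1}(0,1,-u)$, so $M$ is not Hurwitz. These points form the boundary of the open set $\Omega=\{u>0,\ u(y+12u)>1\}$. Hence no path of Hurwitz matrices leaves $\Omega$.

For $(u,v,w)=(1,-59,-3)$, the characteristic polynomial is
$$
z^3-(x+y)z^2+(xy+50)z+12x-3y-95 .
$$
The choices $(x,y)=(6,-8)$ and $(x,y)=(2,-24)$ give the Hurwitz polynomials $z^3+2z^2+2z+1$ and $z^3+22z^2+2z+1$. The first point lies in $\Omega$ and the second does not. ∎

**Theorem 3.5.** *For a pattern $E\subseteq[n]\times[n]$, the following are equivalent.*

*(a) $\mathcal K_{\mathcal H}(A,E)$ is contractible or empty for every $A$.*

*(b) $E$ is Hurwitz tame.*

*(c) $E$ or $E^\top$ is of Type I, II or III.*

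*Proof.* The empty pattern is trivial, so let $E\ne\emptyset$. Lemmas 3.2 and 3.3 show that (c) implies (a), and (a) implies (b). Assume (b). By Observation 2.6, no restriction of $E$ appears in Proposition 3.4, under any labeling. In particular, each agent in $L^c$ has an empty row or an empty column.

*Case 1: $L\ne\emptyset$.* If $L=[n]$, then $E$ is of Type I. Otherwise, after transposing if necessary, some $r_0\in L^c$ has an empty row.

There cannot be two distinct agents in $L^c$ of which one has an empty column and the other an empty row. Indeed, together with an agent of $L$ they would give Proposition 3.4(b). Every other agent of $L^c$ therefore has a nonempty column, and so an empty row. If there is such an agent, the same argument shows that column $r_0$ is nonempty. Thus $E\subseteq L\times[n]$, and no column is empty if $|L^c|\ge2$.

If $E$ is not of Type I, then $(j,r)\notin E$ for some $j\in L$ and $r\in L^c$. A second agent $i\in L$ would give Proposition 3.4(d) on $(i,j,r)$. Hence $L=\{j\}$ and column $r$ is empty. It follows that $|L^c|=1$, and $E$ is of Type III with $n=2$.

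*Case 2: $L=\emptyset$.* The set $V_1$ of nonempty rows and the set $V_2$ of nonempty columns are disjoint. If one of them has $n-1$ elements, the other has one element, and $E$ or $E^\top$ is of Type II.

Otherwise both have at most $n-2$ elements, so $n\ge3$. If $n=3$, then $E$ is of Type III. If $n\ge4$, enlarge $V_1,V_2$ to a partition of $[n]$ into two parts with at least two elements each. Choose $(i,j)\in E$ and one more agent from each part. The restriction to these four agents appears in Proposition 3.4(c), a contradiction. ∎

## 4. Properties of Structured Schur Stabilizing Gains

In discrete time we obtain the following.

(a) $\mathcal K_{\mathcal S}(A,\mathcal U)$ is acyclic for every $A$ exactly when $\mathcal U^\circ$ has no nonzero diagonalizable element.

(b) The patterns for which $\mathcal K_{\mathcal S}(A,E)$ is always contractible or empty are those of Theorem 3.5 whose missing links in $L$ contain no directed cycle.

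The proof of Theorem 3.1 has no analogue here. A fixed $P$ certifies only a bounded set of matrices, so it cannot serve all plants unless $\mathcal U=\mathbb M_n$. Instead, we study one linear inequality at a time and then assemble the results. This follows the idea behind topological Radon transforms [10].

**Lemma 4.1.** *Let $0\neq Z\in\mathbb M_n$ and $c\in\mathbb R$. Suppose that $Z$ is not diagonalizable, or that $c<\sum_i|\lambda_i(Z)|$. Then $\{M\in\mathcal O_{\mathcal S}:\operatorname{tr}(ZM)>c\}$ is contractible.*

*Proof.* Since $\sup_{\|X\|<1}\operatorname{tr}(YX)=\|Y\|_1$, Observation 2.4 shows that the set is homotopy equivalent to
$$
U=\{T\in\mathcal T:\|TZT^{-1}\|_1>c\}.
$$
If $c<\sum_i|\lambda_i(Z)|$, then $U=\mathcal T$ by Weyl's inequality between eigenvalues and singular values, and $\mathcal T$ is contractible.

If $Z$ is not diagonalizable, it has a real invariant subspace with no invariant complement. After a similarity, we may assume that this subspace is spanned by $e_1,\dots,e_k$. For $T\in\mathcal T$ and $D_t=\operatorname{diag}(tI_k,I_{n-k})$, we have
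$$
(D_tT)Z(D_tT)^{-1}=\begin{pmatrix}Y_{11}&tY_{12}\\0&Y_{22}\end{pmatrix},\qquad Y=TZT^{-1}.
$$
Here $Y_{12}\ne0$, since otherwise $T^{-1}\operatorname{span}(e_{k+1},\dots,e_n)$ would be an invariant complement.

The trace norm of the block matrix is a convex function of $t\in\mathbb R$. It is even, by conjugation with $\operatorname{diag}(-I_k,I_{n-k})$, and it is unbounded. It is therefore nondecreasing for $t\ge0$ and tends to infinity. Lemma 2.2, with $\Phi_t(T)=D_tT$, gives $U\simeq\mathcal T$. ∎

**Proposition 4.2.** *Suppose that $\operatorname{tr}(ZA)<\sum_i|\lambda_i(Z)|$ for every nonzero diagonalizable $Z\in\mathcal U^\circ$. Then $\mathcal K_{\mathcal S}(A,\mathcal U)$ is acyclic. In particular, it is nonempty and path-connected.*

*Proof.* The set $\mathcal O_{\mathcal S}$ is star-shaped about $0$, so we may assume that $d=\dim\mathcal U^\circ\ge1$. Let $\mathcal N=\mathcal O_{\mathcal S}\cap(A+\mathcal U)$, which is a copy of $\mathcal K_{\mathcal S}(A,\mathcal U)$. Let $\Sigma\cong S^{d-1}$ be the Euclidean unit sphere of $\mathcal U^\circ$, and consider the open set
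$$
W=\{(M,Z)\in\mathcal O_{\mathcal S}\times\Sigma:\operatorname{tr}(ZM)>\operatorname{tr}(ZA)\}.
$$
Its fiber over $M$ is empty if $M\in\mathcal N$, and is an open hemisphere otherwise. Its fiber over each $Z$ is contractible, by Lemma 4.1. Two applications of Lemma 2.1 give
$$
\mathcal O_{\mathcal S}\setminus\mathcal N\simeq W\simeq S^{d-1}.
$$
In particular, $\mathcal N\neq\emptyset$. It is a closed submanifold of $\mathcal O_{\mathcal S}$ with trivial normal bundle of rank $d$. The Thom isomorphism and the exact sequence of the pair give
$$
H_j(\mathcal N)\cong H_{j+d}(\mathcal O_{\mathcal S},\mathcal O_{\mathcal S}\setminus\mathcal N)\cong\widetilde H_{j+d-1}(S^{d-1}).
$$
The last group is $\mathbb Z$ for $j=0$ and vanishes for $j>0$. ∎

The resulting criterion also governs a joint local search for a gain and a certificate. Define
$$
f_A(K,T)=\|T(A-K)T^{-1}\|,\qquad (K,T)\in\mathcal U\times GL_n(\mathbb R).
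$$
A point is *stationary* if all one-sided directional derivatives of $f_A$ there are nonnegative.

**Theorem 4.3.** *For a subspace $\mathcal U\subseteq\mathbb M_n$, the following are equivalent.*

*(a) $\mathcal K_{\mathcal S}(A,\mathcal U)$ is nonempty and acyclic for every $A$.*

*(b) $\chi(\mathcal K_{\mathcal S}(A,\mathcal U))$ is odd for every $A$.*

*(c) $\mathcal U^\circ$ contains no nonzero diagonalizable matrix.*

*(d) For every $A$, the function $f_A$ has no stationary point with positive value.*

*Proof.* Proposition 4.2 shows that (c) implies (a), and (a) implies (b).

Suppose that (c) fails for $Z$. After a real similarity, $Z$ lies in an algebra $\mathcal D$ of block diagonal matrices whose blocks are real scalars or of the form $aI_2+bR$, where $R$ is the rotation by $\pi/2$. Let $\Gamma\subset\mathcal D$ be the $2$-group of matrices whose blocks are $\pm1$ or powers of $R$. Any $M$ commuting with $\Gamma$ belongs to $\mathcal D$. If such an $M$ is Schur stable, then with a suitable ordering of the eigenvalues,
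$$
\operatorname{tr}(ZM)=\sum_i\lambda_i(Z)\lambda_i(M)<\sum_i|\lambda_i(Z)|.
$$
Observation 2.5 with $c=\sum_i|\lambda_i(Z)|$ shows that (b) fails.

It remains to compare (c) and (d). Put $X=T(A-K)T^{-1}$, and suppose that $\gamma=\|X\|>0$. The first-order variations of $X$ form the subspace
$$
T\mathcal UT^{-1}+\{HX-XH:H\in\mathbb M_n\}.
$$
The derivative of the norm in a direction $\Delta$ is the maximum of $\operatorname{tr}(Y\Delta)$ over the compact convex set $\{Y:\|Y\|_1=1,\ \operatorname{tr}(YX)=\gamma\}$. By separation, $(K,T)$ is stationary if and only if some $Y$ satisfies
$$
\|Y\|_1=1,\qquad\operatorname{tr}(YX)=\gamma,\qquad T^{-1}YT\in\mathcal U^\circ,\qquad XY=YX.\tag{4.1}
$$

Given such a $Y$, take a reduced singular value decomposition $Y=\sum_is_iv_iu_i^\top$. The first two conditions force $Xv_i=\gamma u_i$ and $u_i^\top X=\gamma v_i^\top$. Hence $XY=\gamma(Y^\top Y)^{1/2}$ and $YX=\gamma(YY^\top)^{1/2}$. So $Y$ is normal, and $T^{-1}YT$ violates (c).

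Conversely, if $Z$ violates (c), choose $T$ and rescale $Z$ so that $Y=TZT^{-1}\in\mathcal D$ and $\|Y\|_1=1$. Working block by block, choose an orthogonal $X\in\mathcal D$ with $YX\succeq0$. Then (4.1) holds with $A=T^{-1}XT$, $K=0$ and $\gamma=1$. ∎

**Remark 4.4.** Under (c), $\mathcal U^\circ$ contains no nonzero symmetric matrix. Hence $\dim\mathcal U\ge n(n+1)/2$. The upper triangular matrices attain this bound, since their annihilator is strictly upper triangular. In Theorem 3.1, by contrast, the line $\mathbb RI$ suffices.

**Example 4.5.** Condition (c) does not require a triangular structure. Let
$$
\mathcal U=\{K\in\mathbb M_3:K_{21}=-K_{32},\ K_{12}=K_{23}\}.
$$
Its annihilator consists of the nilpotent matrices
$$
Z(x,y)=\begin{pmatrix}0&x&0\\y&0&x\\0&-y&0\end{pmatrix},
$$
so (c) holds. These matrices are not simultaneously triangularizable, because $Z(1,0)Z(0,1)=\operatorname{diag}(1,-1,0)$ is not nilpotent.

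Nilpotency is not required either. In $\mathbb M_2$, the constraint $K_{11}+K_{22}+\varepsilon K_{21}=0$ satisfies (c) exactly when $\varepsilon\ne0$.

### 4.1. Contractibility for zero patterns

We use Parrott's theorem [9], which also holds for real matrices:
$$
\min_Y\left\|\begin{pmatrix}X_1&Y\\X_2&X_3\end{pmatrix}\right\|
=\max\left\{\left\|\begin{pmatrix}X_1\\X_2\end{pmatrix}\right\|,\ \big\|\begin{pmatrix}X_2&X_3\end{pmatrix}\big\|\right\}.\tag{4.2}
$$
For $m=n$ and the upper triangular pattern, the contractibility in the next lemma is Lee's result [8, Proposition I.7].

**Lemma 4.6.** *Let $E$ be of Type I with $L=[m]$, $m\ge1$, and let $B=(I_m\ \ 0)^\top$. Suppose that the missing links in $L$ contain no directed cycle. Then $\mathcal K_{\mathcal S}(A,E)$ is contractible if $(A,B)$ is stabilizable in discrete time, and empty otherwise.*

*Proof.* Order $L$ so that every missing link $(i,j)$ has $i>j$. Then $E$ contains $E_0=\{(i,j):i\le m,\ j\ge i\}$.

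We first treat $E_0$. The space $\mathcal U_{E_0}$ is invariant under conjugation by $\mathcal T$. Hence $T\in\mathcal T$ gives a certificate for some element of $A+\mathcal U_{E_0}$ exactly when $X=TAT^{-1}$ has distance less than $1$ from $\mathcal U_{E_0}$. For $1\le j<m$, let $\nu_j(T)$ be the norm of the submatrix of $X$ with rows $>j$ and columns $\le j$. Let $\nu_m(T)$ be the norm of the last $n-m$ rows of $X$, with $\nu_m=0$ if $m=n$. Then
$$
\operatorname{dist}(X,\mathcal U_{E_0})=\max_{1\le j\le m}\nu_j(T).
$$
Indeed, adding an element of $\mathcal U_{E_0}$ changes none of these submatrices, which gives the lower bound. Filling in rows $m,m-1,\dots,1$ by (4.2) attains it.

By Observation 2.4, $\mathcal K_{\mathcal S}(A,E_0)\simeq U$, where
$$
U=\{T:\max_j\nu_j(T)<1\}\subseteq W=\{T:\nu_m(T)<1\}.
$$
Let $D_t=\operatorname{diag}(t^{m-1},\dots,t,1)\oplus I_{n-m}$. For $t\ge1$,
$$
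\nu_j(D_tT)\le t^{-1}\nu_j(T)\quad(j<m),\qquad \nu_m(D_tT)\le\nu_m(T).
$$
Since $D_sD_t=D_{st}$, Lemma 2.2 applies and gives $U\simeq W$.

Let $A_2$ be the last $n-m$ rows of $A$, and put $Q=(T^\top T)^{-1}$. The last rows of $X$ are $T_{22}A_2T^{-1}$, and $Q_{22}=T_{22}^{-1}T_{22}^{-\top}$. Thus $T\in W$ is equivalent to
$$
A_2QA_2^\top\prec Q_{22},
$$
which is convex in $Q$. Moreover, $W$ is the set of certificates for the pattern $[m]\times[n]$. It is therefore nonempty exactly when $(A,B)$ is stabilizable. This proves the lemma for $E_0$.

For $E$, project $\mathcal K_{\mathcal S}(A,E)$ to $\mathcal U_{E\setminus E_0}$. The fiber over $K'$ is $\mathcal K_{\mathcal S}(A-K',E_0)$, and $A-K'$ has the same last $n-m$ rows as $A$. The fibers are thus all contractible or all empty, according to whether $(A,B)$ is stabilizable. Apply Lemma 2.1. ∎

**Lemma 4.7.** *If the missing links in $L$ contain a directed cycle, then $E$ is not Schur tame.*

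*Proof.* A shortest such cycle has no chord. By Observation 2.6, we may assume that the complement of $E$ consists exactly of the positions $(i,i+1)$, with indices modulo $n\ge2$.

For $n=2$, consider the closed loops $\begin{pmatrix}x&1\\-1&y\end{pmatrix}$. Stability requires the determinant to be less than $1$, so $xy<0$. Both choices $(x,y)=\pm(1,-1)$ give nilpotent matrices. The stabilizing set is therefore disconnected.

For $n\ge3$, the cyclic permutation matrix $\sum_ie_{i+1}e_i^\top$ is diagonalizable and lies in $\mathcal U_E^\circ$. By Theorem 4.3, some $\mathcal K_{\mathcal S}(A,E)$ has even Euler characteristic. It remains to show that this set is nonempty. We construct a nilpotent matrix with any prescribed entries $a_i=A_{i,i+1}$.

If some $a_i$ vanishes, set all the free entries to zero. Otherwise, choose nonzero real numbers $s_i$ with
$$
\sum_is_i=0,\qquad\prod_is_i=\prod_ia_i.
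$$
This is possible for $n\ge3$: take a zero-sum vector with nonzero entries, of which one or two are negative according to the required sign, and rescale it. Since $\prod_i(s_i/a_i)=1$, there are nonzero $v_i$ with $v_i/v_{i+1}=s_i/a_i$ for all $i$. Put $u_i=s_i/v_i$. Then $(uv^\top)_{i,i+1}=a_i$, and $uv^\top$ is nilpotent because $v^\top u=0$. ∎

**Theorem 4.8.** *For a pattern $E\subseteq[n]\times[n]$, the following are equivalent.*

*(a) $\mathcal K_{\mathcal S}(A,E)$ is contractible or empty for every $A$.*

*(b) $E$ is Schur tame.*

*(c) $E$ or $E^\top$ is of Type I, II or III, and the missing links in $L$ contain no directed cycle.*

*Proof.* The empty pattern is trivial. Otherwise, Lemmas 3.3 and 4.6 show that (c) implies (a), and (a) implies (b). Observation 2.7, Theorem 3.5 and Lemma 4.7 show that (b) implies (c). ∎

**Corollary 4.9.** *Let $E$ be an undirected graph with all self-loops. Then $\mathcal K_{\mathcal H}(A,E)$ is contractible for every $A$. If the graph is not complete, there is an $A$ for which $\mathcal K_{\mathcal S}(A,E)$ is nonempty and not contractible.*

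*Proof.* The first claim is Lemma 3.2 with $m=n$. For the second, a missing edge is a directed cycle of length two. ∎

The classification also settles the corresponding question for unstructured output feedback. For $n=2$ in discrete time, explicit LMI reformulations were given in [8].

**Corollary 4.10.** *Let $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$ be nonzero. In either time domain, the set $\{F\in\mathbb R^{m\times p}:A-BFC\text{ is stable}\}$ is contractible or empty for every $A$ if and only if one of the following holds:*

*(a) $\operatorname{rank}B=n$ or $\operatorname{rank}C=n$;*

*(b) $\operatorname{im}B=\ker C$, and this subspace has dimension $1$ or $n-1$;*

*(c) $n=2$, or $n=3$ and $CB=0$.*

*Proof.* Choose a basis in which both $\operatorname{im}B$ and $\ker C$ are coordinate subspaces, indexed by $V_1$ and $[n]\setminus V_2$. The matrices $BFC$ then form $\mathcal U_E$ with $E=V_1\times V_2$. There are no missing links in $L=V_1\cap V_2$.

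Up to transposition, Type I is case (a) and Type II is case (b). Type III supplies exactly the instances of (c) that are not already covered. Apply Theorems 3.5 and 4.8. ∎

**Remark 4.11.** By [8, Corollary 5.4], which we recalled in §1, Theorems 3.5 and 4.8 list exactly the patterns for which the stabilization problem of each plant can be reached from a strict LMI by the semialgebraic operations of [8]. That statement concerns the existence of a reformulation, and gives no bound on its cost.

## 5. Conclusion

We have determined all zero patterns for which the gains stabilizing $A-K$ form a contractible or empty set for every $A$. The discrete-time list differs from the continuous-time list by a single condition: no directed cycle of missing links among the agents with self-loops. For arbitrary subspaces, the diagonalizable elements of the annihilator decide whether the stabilizing set is always nonempty and acyclic.

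Three questions remain open here. We do not know whether "acyclic" can be replaced by "contractible" in Theorem 4.3 for every subspace. We have not classified general subspaces when the empty set is allowed. Nor have we classified the structures for which the stabilizing set is merely connected for every plant.
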